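\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\Kb}{\mathbf K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\fl}{\mathfrak l}
\newcommand{\ld}{\lambda^{\downarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

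\title{On the smallest eigenvalues of the affinity matrix\\ of sparse random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the lower spectral edge of the affinity (or adjacency) matrix of a random geometric graph on $n$ Gaussian points in $\R^d$, $d\ge2$. The radius $r_n$ tends to zero and the degrees are of order $N\asymp nr_n^d\gg\log n$. To first order the smallest eigenvalues equal $-m_*N$, where $-m_*$ is the minimum of the Fourier transform of the kernel. This minimum is attained on a whole sphere, which makes the sampling noise relevant in every dimension. We prove a cube-root law: the smallest eigenvalues are $-m_*N-(c_*+o(1))N^{1/3}$, with an explicit $c_*>0$, when $(\log n)^{3}\ll N\ll r_n^{-3/2}$. In the plane the exponent $3$ becomes $6$. Both ends of this range are sharp, and we find the size of the correction beyond each end. For isotropic samples and $r_n\asymp n^{-1/(d+3)}$, up to a logarithm in the plane, the smallest eigenvalues converge jointly in law after rescaling. The limit is the spectrum of the Laplacian on $\Sp$ perturbed by the Fourier restriction of white noise.
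\end{abstract}

\section{Introduction}
A random geometric graph (RGG) joins two points of a random sample when they are close. It is a basic model of spatial networks and the starting point of spectral methods in clustering and manifold learning \cite{GGHS,Penrose}. Given i.i.d.\ points $\mathbf x_1,\dots,\mathbf x_n\in\R^d$, a radius $r_n$ and a profile $g$, its affinity matrix is
\begin{equation}\label{eq:K}
\Kb(i,j)=\mathbf 1(|\mathbf x_i-\mathbf x_j|\le r_n)\,g(|\mathbf x_i-\mathbf x_j|/r_n).
\end{equation}
For $g\equiv1$, the matrix $\Kb-\mathbf I$ is the adjacency matrix. Its least eigenvalue enters the classical spectral bounds on the chromatic number and on the maximum cut.

Ding and Hu \cite{DH} point out how little is known about the smallest eigenvalues of $\Kb$ and of the random-walk Laplacian when the sampling law has unbounded support. They treat the Laplacian for Gaussian samples. This paper treats $\Kb$. The two problems differ in nature. The Laplacian modes found in \cite{DH} vary slowly. The eigenvectors at the bottom of $\Kb$ oscillate on the scale $r_n$, and all directions of oscillation compete.

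\subsection{Related results and open questions}
For a fixed kernel, the eigenvalues of $\Kb/n$ converge to those of an integral operator \cite{KG}; see also \cite{AABR,Bordenave}. For shrinking radii, much of the literature concerns the low eigenvalues of graph Laplacians \cite{DH,GGHS}. For the adjacency matrix there are results on the empirical spectral distribution \cite{Bordenave} and on linear statistics \cite{HNO}, as well as non-rigorous and numerical studies \cite{MPZ,SD}. These do not describe the lower edge beyond first order. Standard concentration compares $\Kb$ with its integral operator up to an error $O(\sqrt{N\log n})$, which is larger than the noise effects found below. We are not aware of an earlier second-order asymptotic or limit law for this edge when $r_n\to0$.

Operators whose symbol has a sphere of minima have been studied in other settings, and several of our ideas have precursors there. For weak deterministic potentials, the effective operator on the sphere appears in \cite{HS,LSW}. Fourier restriction of random potentials was used by Bourgain \cite{Bourgain}. In physics, Galstyan and Raikh \cite{GR} argued that the self-consistent Born approximation is accurate near such a band edge for planar electrons with spin--orbit coupling. The rotor spectrum of such a band in a harmonic trap appears in \cite{SAG}.

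\subsection{Contributions and novelties}
Theorem \ref{thm:loc} identifies three regimes for the second-order term. At polylogarithmic degrees, rare local fluctuations determine the edge. At intermediate degrees, the noise pushes the edge outward by an explicit multiple of $N^{1/3}$, with the same exponent in every dimension. For $r_n\gg n^{-2/(2d+3)}$, the decay of the density dominates and the correction changes sign. The integral operator therefore predicts the wrong sign of the correction below this radius. Theorem \ref{thm:law} gives the joint limit law of the smallest eigenvalues at and above a second critical radius, in terms of a random operator on the sphere.

The constant in the cube-root law comes from free probability, through the theory of intrinsic freeness \cite{BBvH,BCSvH,BvH}. The sharp logarithmic thresholds come from the Stein--Tomas inequality.

Section \ref{sec:main} states the results and explains the strategy. Section \ref{sec:det} analyzes the integral operator, and Section \ref{sec:proof} proves the theorems. Appendix \ref{app:A} states the cited tools, and Appendix \ref{app:B} proves two lemmas.

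\medskip\noindent\textbf{Conventions.}
We write $r=r_n$. Constants $c,C>0$ may change between lines and do not depend on $n$. ``With high probability'' means with probability $1-o(1)$. Eigenvalues in increasing order are denoted $\lambda_j$, and in decreasing order $\ld_j$. The norm of $L^2(m)$ is $\|\cdot\|_m$, while $\|\cdot\|_s$ for a number $s$ refers to Lebesgue measure. The sphere carries its surface measure. Fourier transforms of functions other than the kernel are unitary.

\section{Main results and proof strategy}\label{sec:main}
\subsection{Main results}
Fix $d\ge2$ and let $\mathbf x_i\sim\mathcal N_d(0,\Sigma)$ be i.i.d., where $\Sigma$ is positive definite with largest eigenvalue $\sigma_{\max}^2$. Let $g\ge0$ be bounded and measurable. Put
\[
h(y)=\mathbf 1(|y|\le1)g(|y|),\qquad \hat h(k)=\int_{\R^d}h(y)e^{-iky_1}dy,\qquad N=\frac{nr^d}{\sqrt{(2\pi)^d\det\Sigma}}.
\]

\begin{assumption}\label{ass}
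The minimum of $\hat h$ on $[0,\infty)$ equals $-m_*<0$. It is attained at a single point $k_*$, and $\kappa:=\hat h''(k_*)/(2m_*)>0$.
\end{assumption}

This holds for $g\equiv1$; see Example \ref{ex}. Define
\[
A=\frac{\pi|\Sp|k_*^{d-1}}{(2\pi)^d\sqrt\kappa},\qquad e_0=\sqrt{\kappa/2},\qquad
(\alpha,\Theta_n)=\begin{cases}\big(6,\ N^{1/5}(\log n)^{4/5}\big),&d=2,\\ (3,\ \log n),&d\ge3.\end{cases}
\]

\begin{theorem}\label{thm:loc}
Suppose that Assumption \ref{ass} holds, $r\to0$ and $N\gg\log n$. Fix $j\ge1$.
\begin{enumerate}
\item[(a)] If $N=O((\log n)^\alpha)$, then with high probability
\[c\,\Theta_n\le-m_*N-\lambda_j(\Kb)\le C\,\Theta_n.\]
\item[(b)] If $(\log n)^\alpha\ll N\ll r^{-3/2}$, then
\[\lambda_j(\Kb)=-m_*N-\big(3m_*(A/2)^{2/3}+o_{\P}(1)\big)N^{1/3}.\]
\item[(c)] If $N\gg r^{-3/2}$, then
\[\lambda_j(\Kb)=-m_*N+\big(m_*e_0/\sigma_{\max}+o_{\P}(1)\big)Nr.\]
\end{enumerate}
\end{theorem}

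We have $\Theta_n\gg N^{1/3}$ when $N\ll(\log n)^\alpha$. Thus (a) and (c) show that both ends of the range in (b) are sharp.

\begin{example}\label{ex}
For $g\equiv1$ we have $\hat h(k)=(2\pi/k)^{d/2}J_{d/2}(k)$, which solves $\hat h''+\frac{d+1}k\hat h'+\hat h=0$. Hence $\hat h^2+\hat h'^2$ is strictly decreasing, and the first local minimum is the unique global one. So $k_*$ is the first positive zero of $J_{d/2+1}$, and $\kappa=1/2$. In the plane, let $\Delta=\pi N$ be the mean degree at the origin, to leading order. Part (b) then reads
\[\lambda_1(\Kb)=-(0.1322\ldots)\,\Delta-(1.26\ldots+o_{\P}(1))\,\Delta^{1/3}.\]
\end{example}

We next define the limit operator. Let $\cH$ be the real Hilbert space of $f\in L^2(\Sp;\mathbb C)$ with $f(-\omega)=\overline{f(\omega)}$. Let $\cH_\ell\subset\cH$ be the spherical harmonics of degree $\ell$. The Fourier extension
\[\cE f(y)=\int_{\Sp}e^{i\omega\cdot y}f(\omega)\,d\omega\]
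is real for $f\in\cH$. We use the following notation.
\begin{itemize}
\item For $d\ge3$: $\Omega=\R^d$ with Lebesgue measure, $\cF f=\cE f$, and $\fl=1$.
\item For $d=2$: $\Omega=\mathbb S^1\times[0,2\pi)$ with measure $d\omega\,d\varphi/2\pi$, $\cF f(\omega,\varphi)=\sqrt{8\pi}\,\mathrm{Re}(e^{i\varphi}f(\omega))$, and $\fl=\frac12\log(1/r)$. Here $\cF f$ is the far field of $\cE f$.
\end{itemize}
Let $\xi$ be white noise on $\Omega$. For finite sums of harmonics put $\Xi(f,f')=\xi(\cF f\cdot\cF f')$, and set
\[
\cS_\beta=-\Delta_{\Sp}-\beta\,\Xi,\qquad
\beta_n^2=\frac{16\pi k_*^{d+2}}{(2\pi)^{2d}\sqrt{2\kappa}}\,\frac{\fl}{Nr^3},\qquad \eps_r=\frac{r^2}{2k_*^2}.
\]

\begin{theorem}\label{thm:law}
Almost surely the form sum $\cS_\beta$ is self-adjoint on $\cH$, is bounded below and has discrete spectrum.

Suppose that Assumption \ref{ass} holds, $\Sigma=\mathbf I$, $r\to0$ and $\beta_n\to\beta\in[0,\infty)$. Let $\tau_0=1-e_0r+O(r^2)$ be the deterministic number in Proposition \ref{prop:det}. Then, in the sense of finite-dimensional distributions,
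\[
\left(\frac{\lambda_j(\Kb)+m_*N\tau_0}{m_*N\eps_r}\right)_{j\ge1}\Longrightarrow\big(\lambda_j(\cS_\beta)\big)_{j\ge1}.
\]
If $\beta=0$, the limit consists of the numbers $\ell(\ell+d-2)$ with their multiplicities. In that case the first coordinate, divided by $\beta_n$, converges in law to a centered Gaussian variable with variance $|\Sp|^{-2}\int_\Omega(\cF1)^4$.
\end{theorem}

\begin{remark}
The critical radius in Theorem \ref{thm:law} is $n^{-1/(d+3)}$ for $d\ge3$ and $(\log n/n)^{1/5}$ for $d=2$. Deleting the diagonal of $\Kb$ shifts its spectrum by $g(0)$, which affects neither theorem. The Euclidean metric is essential, because it produces the sphere of minima. We do not identify the constant in Theorem \ref{thm:loc}(a), the correction in the window $N\asymp r^{-3/2}$, or the fluctuations when $\beta_n\to\infty$.
\end{remark}

\subsection{Proof strategy}\label{sec:strategy}
Put $y_i=\mathbf x_i/r$. These points have intensity $NP$, where
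\[P=\varrho(y)\,dy,\qquad\varrho(y)=\exp(-r^2y^\top\Sigma^{-1}y/2).\]
Let $\mu=N^{-1}\sum_i\delta_{y_i}$ and $\zeta=\mu-P$. Let $T$ be convolution with $\mathsf t=-h/m_*$, acting on functions or measures. Its multiplier $t(p)=-\hat h(|p|)/m_*$ is smooth, square integrable and vanishes at infinity. Moreover
\begin{equation}\label{eq:t}
1-t(p)\asymp\min\{1,(|p|-k_*)^2\},\qquad 1-t(p)\sim\kappa(|p|-k_*)^2\ \text{ as }|p|\to k_*.
\end{equation}
Define $\cT u=T(uP)$ on $L^2(P)$ and $\cT_\mu u=T(u\mu)$ on $L^2(\mu)$. Then $\Kb=-m_*N\cT_\mu$, so we need the top eigenvalues of $\cT_\mu$.

Let $\cV$ be the span of the eigenfunctions of $\cT$ with eigenvalue at least $1/2$. Each $v\in\cV$ is defined at every point by $v=T((\cT^{-1}v)P)$. Let $Z$ be the operator on $\cV$ with bilinear form $\int vv'\,d\zeta$. We first show that $\cT_\mu$ can be replaced by
\begin{equation}\label{eq:X}
X=\cT+\cT^{1/2}Z\cT^{1/2}\qquad\text{on }\cV,
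\end{equation}
with an error that is quadratic in the noise. Unlike $\Kb$, the matrix $X$ is a sum of independent terms.

By \eqref{eq:t}, the resolvent of $T$ at $1+\eta$ has diagonal about $A\eta^{-1/2}$ on the relevant frequencies. Free probability therefore predicts that the edge moves by
\[\eta_*:=\min_{\eta>0}\big(\eta+A\eta^{-1/2}/N\big)=3\big(A/(2N)\big)^{2/3}.\]
Intrinsic freeness does not apply directly, since long waves of the noise nearly commute with $T$. We show that these waves are negligible. The remaining ones are nearly free because a thin spherical shell barely overlaps its translates. This gives the cube-root law on a torus, and we transfer it to the Gaussian sample by localization.

For Theorem \ref{thm:law}, the top of the spectrum of $\cT$ consists of a radial oscillator with gap of order $r$ and a rotor with gap of order $r^2$. We prove that the noise is uniformly form-bounded by the rotor, which reduces the theorem to a finite-dimensional central limit theorem.

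\section{Spectrum of $\cT$}\label{sec:det}
For $u\in L^2(P)$ and $w=\varrho u$ we have $\ip u{\cT u}_P=\ip w{Tw}$ and $\|u\|_P^2=\int w^2/\varrho$. Therefore
\begin{equation}\label{eq:form}
\ip u{(1-\cT)u}_P=\ip w{(1-T)w}+\int(\varrho^{-1}-1)w^2,
\end{equation}
and both terms on the right are nonnegative.

Suppose that $\Sigma=\mathbf I$. For a unit vector $f\in\cH_\ell$, the \emph{sector} of $f$ consists of the products of $i^\ell f(y/|y|)$ with real radial functions. It is invariant under $\cT$. A square integrable function in this sector has Fourier transform $k^{-(d-1)/2}F(k)f(\omega)$ at $k\omega$. We call $F\in L^2(0,\infty)$ its \emph{profile}. Multiplication by $|y|^2$ acts on profiles as the nonnegative operator
\[\mathcal A_\nu=-\partial_k^2+(\nu^2-\tfrac14)k^{-2},\qquad\nu=\ell+d/2-1.\]
The oscillator $H_0=-\frac12\partial_s^2+\kappa s^2$ has eigenvalues $e_0,3e_0,\dots$. Its positive normalized ground state $\phi_0$ satisfies $(\int\phi_0)^4=4\pi/\sqrt{2\kappa}$.

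\begin{proposition}\label{prop:det}
Let $\Sigma=\mathbf I$ and $r\to0$. For $\nu\le r^{-1/2}$, the top eigenvalue $\tau_\ell$ of $\cT$ in a sector of degree $\ell$ is simple in that sector. Uniformly in these $\ell$,
\[\tau_0=1-e_0r+O(r^2),\qquad\tau_0-\tau_\ell=\eps_r\,\ell(\ell+d-2)\big(1+O(\sqrt r)\big).\]
All other eigenvalues of $\cT$ are at most $\tau_0-cr$. For fixed $\ell$, the normalized eigenfunction $v_f$ can be chosen so that its profile is within $o(1)$ of $r^{-1/4}\phi_0((k-k_*)/\sqrt r)$ in $L^2$.
\end{proposition}

\begin{proof}
\emph{Step one: lower bounds.} We claim that the $j$th eigenvalue of $1-\cT$ in a sector is at least
\begin{equation}\label{eq:low}
(2j-1)e_0r+\eps_r\min\{\nu^2,r^{-1}\}-o(r),\qquad j=1,2,
\end{equation}
uniformly in $\ell$. If $\|u\|_P=1$ and \eqref{eq:form} is $O(r)$, then $\|w\|_2^2=1-O(r)$. Also $\varrho^{-1}-1\ge r^2|y|^2/2$. By the min--max principle, it suffices to prove \eqref{eq:low} for $1-t+r^2\mathcal A_\nu/2$.

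Choose $\chi_1^2+\chi_2^2=1$, with $\chi_1$ supported in $|k-k_*|\le2r^{1/3}$, equal to $1$ on $|k-k_*|\le r^{1/3}$, and $|\chi_i'|\le Cr^{-1/3}$. The form at $F$ equals the sum of the forms at $\chi_1F$ and $\chi_2F$, up to $O(r^{4/3})\|F\|_2^2$. The second form is at least $cr^{2/3}\|\chi_2F\|_2^2$. In the variable $s=(k-k_*)/\sqrt r$, the first is bounded below by the form of $(1-o(1))(rH_0+\eps_r\nu^2)-Cr^2$. The min--max principle gives \eqref{eq:low}.

\emph{Step two: approximate eigenfunctions.} Let $\nu\le r^{-1/2}$ and $B=r^2\mathcal A_\nu/2$. The map $v\mapsto T(\varrho v)$ acts on profiles as $te^{-B}$. Let $F$ be $r^{-1/4}\phi_0(s)$ times a polynomial in $s$, smoothly cut off to a fixed neighborhood of $k_*$. Since $B\ge0$,
\[\|(e^{-B}-1+B-B^2/2)F\|_2\le\|B^3F\|_2=O(r^3).\]
Expanding $t$ and $k^{-2}$ at $k_*$ gives, in $L^2$,
\[te^{-B}F=\big(1-\eps_r(\nu^2-\tfrac14)-rH_0-r^{3/2}H_1-r^2H_2\big)F+O\big(r^{5/2}(1+\nu^2)\big).\]
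Here $H_1$ is a multiple of $s^3$ and $H_2$ is a differential operator with polynomial coefficients. Neither depends on $\nu$ or $r$. Solve
\[(H_0-e_0)\phi_1=-H_1\phi_0,\qquad(H_0-e_0)\phi_2=e_2\phi_0-H_1\phi_1-H_2\phi_0\]
among polynomial multiples of $\phi_0$. The first equation is solvable by parity, and the second for one value of $e_2$.

Let $\tilde v$ have the cut-off profile $r^{-1/4}(\phi_0+\sqrt r\phi_1+r\phi_2)$. Then $\|\tilde v\|_P=1+o(1)$ and
\[\|T(\varrho\tilde v)-\tilde\tau\tilde v\|_2\le Cr^{5/2}(1+\nu^2),\qquad\tilde\tau=1-e_0r-e_2r^2-\eps_r(\nu^2-\tfrac14).\]
So the sector has an eigenvalue within $Cr^{5/2}(1+\nu^2)=o(r)$ of $\tilde\tau$. By \eqref{eq:low} it is the top one, and the gap below it is at least $e_0r$. Since $\nu^2-(d/2-1)^2=\ell(\ell+d-2)$, the statements about eigenvalues follow. The gap also gives $\|v_f-\tilde v\|_P=o(1)$. Applying $v\mapsto T(\varrho v)$, which is bounded from $L^2(P)$ to $L^2(dy)$, we obtain $\|v_f-\tilde v\|_2=o(1)$.
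\end{proof}

\begin{corollary}\label{cor:det}
For any $\Sigma$ and fixed $j$, we have $\ld_j(\cT)=1-e_0r/\sigma_{\max}+o(r)$. This remains true if $\varrho$ is set to zero outside a centered ball of radius at least $1/r$.
\end{corollary}

\begin{proof}
The positive eigenvalues are the max--min values of $\ip w{Tw}/\int w^2\varrho^{-1}$, so they increase with $\varrho$. Since $\varrho\le\exp(-r^2|y|^2/(2\sigma_{\max}^2))$, Proposition \ref{prop:det} gives the upper bound.

For the lower bound write $y=(y_1,y')$, with $y_1$ along a top eigenvector of $\Sigma$. Take
\[w(y)=\psi(\sqrt r\,y_1)\chi(r^{1/3}y')\cos(k_*y_1),\qquad\psi,\chi\in C_c^\infty,\quad\|\psi\|_2=1.\]
Its Fourier transform is concentrated where $|p_1|-k_*$ has order $\sqrt r$ and $|p'|^2$ has order $r^{2/3}$. By \eqref{eq:t}, the quotient of \eqref{eq:form} by $\int w^2/\varrho$ is
\[r\int\Big(\kappa\psi'(s)^2+\frac{s^2\psi(s)^2}{2\sigma_{\max}^2}\Big)ds+o(r).\]
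The infimum of the integral is $e_0/\sigma_{\max}$. Use $j$ functions $\chi$ with disjoint supports. The cross terms vanish for small $r$, because $\mathsf t$ has compact support.
\end{proof}

For $\Sigma=\mathbf I$, let $D=(\tau_0-\cT)/\eps_r$ on $\cV$. Let $\cV_M$ be its spectral subspace for $[0,M^2]$, and put $\mathsf p_M(y)=\sup\{v(y)^2:v\in\cV_M,\ \|v\|_P=1\}$.

\begin{lemma}\label{lem:eig}
Let $\Sigma=\mathbf I$ and $r\to0$.
\begin{enumerate}
\item[(i)] For all $M\ge1$ we have $\dim\cV_M\le(2M)^C$ and $\mathsf p_M\le C$. Moreover $\int\mathsf p_Mv^2dP\le Cr\fl M$ for every unit vector $v\in\cV_M$.
\item[(ii)] For fixed unit harmonics $f_1,\dots,f_4$,
\[\frac1{N\beta_n^2\eps_r^2}\int\prod_{i=1}^4v_{f_i}\,dP\longrightarrow\int_\Omega\prod_{i=1}^4\cF f_i.\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $v\in\cV$ be a unit vector in the spectral subspace $1-\cT\le\eta$, where $\eta\le1$. Then $v=Tw$ with $w=\varrho\cT^{-1}v$, and \eqref{eq:form} gives
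\begin{equation}\label{eq:energy}
\int(\eta+1-t)|\hat w|^2\le C\eta.
\end{equation}
Write $v=v^\flat+v^\sharp$, where $v^\flat$ carries the frequencies $k_*/2\le|p|\le2k_*$. By \eqref{eq:t}, Cauchy--Schwarz and $t\in L^2$,
\begin{equation}\label{eq:split}
\|v^\sharp\|_2^2+\|v^\sharp\|_\infty^2\le C\eta,\qquad v^\flat(y)=\int_{k_*/2}^{2k_*}\cE f_k(ky)\,dk,\qquad\int\|f_k\|\,dk\le C\eta^{1/4}.
\end{equation}
Here $f_k$ is a multiple of $\omega\mapsto\hat v(k\omega)$. In particular $\|v\|_\infty^2\le C\sqrt\eta$.

If $M\ge cr^{-1/2}$, take $\eta=\min\{1,Cr^2M^2\}$. This gives $\mathsf p_M\le C\min\{1,rM\}$. Also $\dim\cV\le4\|\cT\|_{\rm HS}^2\le Cr^{-d}$, so (i) holds.

If $M\le cr^{-1/2}$ with $c$ small, Proposition \ref{prop:det} shows that $\cV_M$ is spanned by functions $v_f$ of degree at most $2M$. This bounds the dimension, and we may take $\eta=Cr$. Then \eqref{eq:split} and (F6) give, for $S\ge1$,
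\[\mathsf p_M(y)\le C\sqrt r\min\{1,(M/|y|)^{d-1}\}+Cr,\qquad\int_{|y|\le S}v^2dP\le C\min\{\sqrt rS,1\}.\]
Summing over dyadic shells,
\[\int\mathsf p_Mv^2dP\le Cr+C\sqrt r\sum_{i\ge0}2^{-i(d-1)}\min\{2^iM\sqrt r,1\}\le Cr\fl M.\]

(ii) Let $v=v_f$. By \eqref{eq:split}, $\|v^\sharp\|_4\le C\sqrt r$ and $v^\flat(y)=\int F_1(k)\cE f(ky)\,dk$ for a scalar function $F_1$. By \eqref{eq:energy}, the integral of $|F_1|$ over $|k-k_*|>b\sqrt r$ is at most $Cr^{1/4}b^{-1/2}$. Proposition \ref{prop:det} therefore gives
\[\int F_1=(c_0+o(1))r^{1/4},\qquad c_0=(2\pi)^{-d/2}k_*^{(d-1)/2}\int\phi_0.\]
By (F6), both $\cE f$ and $\nabla\cE f=\cE(i\omega f)$ are bounded by a multiple of $b(y):=(1+|y|)^{-(d-1)/2}$. Thus $|v^\flat|\le Cr^{1/4}b(y)$ everywhere. With $S=r^{-1/2}/\log(1/r)$, we also have
\[v^\flat(y)=r^{1/4}\big(c_0\cE f(k_*y)+o(b(y))\big),\qquad\varrho(y)=1+o(1),\qquad\text{uniformly on }|y|\le S.\]

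The integral of $|v^\flat|^4$ over $|y|>S$ is $o(r\fl)$. For $d\ge3$ this holds because $b^4$ is integrable. For $d=2$, the region $S<|y|\le r^{-1/2}$ contributes $O(r\log\log(1/r))$. Beyond that region, $|v^\flat|^2\le Cr$ and $\|v^\flat\|_2\le C$.

H\"older's inequality disposes of the terms containing $v^\sharp$. When $d=2$, we use the far field in (F6) and average over its phase. In both cases
\[\int\prod_iv_{f_i}\,dP=r\fl\,c_0^4k_*^{-d}\Big(\int_\Omega\prod_i\cF f_i+o(1)\Big).\]
Finally, $r\fl c_0^4k_*^{-d}=N\beta_n^2\eps_r^2$.
\end{proof}

\section{Proofs of the main results}\label{sec:proof}
\subsection{Two reductions}
We may assume that the points form a Poisson process of intensity $NP$. Indeed, let $\omega_n\to\infty$ slowly. With high probability the sample lies between two Poisson samples with mean sizes $n\pm\omega_n\sqrt n$. By Cauchy interlacing, adding points can only decrease each $\lambda_j(\Kb)$. The relative change of $N$ is
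\[\omega_nn^{-1/2}\le C\omega_nrN^{-1/2}.\]
This is $o(N^{-2/3})$ in parts (a) and (b), $o(r)$ in part (c), and $o(\beta_n\eps_r)$ in Theorem \ref{thm:law}. Hence the two Poisson bounds have the same asymptotics and the same limit laws, and these pass to the sample between them.

The second reduction is proved in Appendix \ref{app:B}. It uses the notation of Section \ref{sec:strategy} for a general $\varrho$. Missing eigenvalues are read as zero.

\begin{lemma}\label{lem:red}
Work on $\R^d$ or on a flat torus of side $L\ge10$. Let $0\le\varrho\le1$, $V=\int\varrho<\infty$ and $2\le q\le cN$. With probability at least $1-CVe^{-q}$, every unit cube has $\mu$-mass at most $C$, and
\[\big|\max\{\ld_j(\cT_\mu),\tfrac34\}-\max\{\ld_j(X),\tfrac34\}\big|\le Cq/N\qquad\text{for all }j.\]
On the torus, with probability at least $1-CL^de^{-q}$, we also have
\begin{equation}\label{eq:crude}
\Big|\int(Tw)(Tw')\,d\zeta\Big|\le C\sqrt{q/N}\,\|w\|_2\|w'\|_2\qquad\text{for all }w,w'.
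\end{equation}
\end{lemma}

\subsection{The cube-root law on a torus}
Let $\varrho\equiv1$ on a torus of side $L$. After complexification, $\cV$ has the orthonormal basis
\[L^{-d/2}e^{ip\cdot y},\qquad p\in\Lambda=\{p\in\tfrac{2\pi}L\mathbb Z^d:t(p)\ge\tfrac12\}.\]
The set $\Lambda$ lies in a fixed annulus, because $t(0)<0$. For $\eta>0$ let $G=t/(1+\eta-t)$, viewed as a diagonal matrix, and put $Y_\eta=G^{1/2}ZG^{1/2}$. Then $\|Y_\eta\|$ is nonincreasing in $\eta$, and
\begin{equation}\label{eq:BS}
\ld_1(X)>1+\eta\iff\ld_1(Y_\eta)>1.
\end{equation}
Put $\vartheta=5/4$ if $d=2$, and $\vartheta=1$ if $d\ge3$. Then $N\eta_*^\vartheta\asymp N^{1/\alpha}$ and $\Theta_n=N(\log n/N)^{1/\vartheta}$.

\begin{proposition}\label{prop:torus}
Let $N\to\infty$ and $N^{1/3}\ll L\le N^2$.
\begin{enumerate}
\item[(i)] $\ld_1(\cT_\mu)=1+(1+o_\P(1))\eta_*$.
\item[(ii)] For each $a>1$ there is $c_a>0$ such that, for large $N$ and $a\eta_*\le\eta\le1$,
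\[\P\big(\ld_1(\cT_\mu)>1+\eta\big)\le CL^d\exp(-c_aN\eta^\vartheta).\]
\item[(iii)] If $\eta/\eta_*\to\infty$, then $\E\|Y_\eta\|\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the parameters $R,\sigma,\sigma_*,\mathsf v$ of Appendix \ref{app:A}. Let $L^{-2}\le\eta\le1$. The function $\bar G(p)=(\eta+(|p|-k_*)^2)^{-1}$ changes by a bounded factor across a lattice cell, and $G\le C\bar G$. We may therefore bound normalized lattice sums by integrals of $\bar G$ over a fixed annulus.

\medskip\noindent\textbf{Step one: the parameters.}
One point contributes to $Y_\eta$ a rank-one matrix of norm $R=(NL^d)^{-1}\sum_pG(p)$. For a diagonal matrix $W$,
\begin{equation}\label{eq:S}
\E[Y_\eta WY_\eta]=\Big(\frac1{NL^d}\sum_{p\in\Lambda}G(p)W(p)\Big)G.
\end{equation}
This gives the first two bounds in
\begin{equation}\label{eq:par}
R\le\frac C{N\eta^{1/2}},\qquad\sigma^2\le\frac C{N\eta^{3/2}},\qquad\sigma_*^2\le\frac C{N\eta^\vartheta}.
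\end{equation}
For the third, $\sigma_*^2\le N^{-1}\sup\|u\|_4^4$, where $u$ ranges over the images under $G^{1/2}$ of unit vectors.

Extend $u$ periodically and put $U(y)=\psi(y/L)u(y)$. Here $\psi$ is a Schwartz function with $|\psi|\ge1$ on $[0,1]^d$ and with $\hat\psi$ supported in the unit ball. Then $\hat U$ is a sum of disjoint bumps, so $\int\bar G^{-1}|\hat U|^2\le C$. For $s\ge2(d+1)/(d-1)$, the Stein--Tomas inequality on each sphere and Cauchy--Schwarz give
\[\|U\|_s\le C\int\|\hat U(k\,\cdot)\|_{L^2(\Sp)}\,dk\le C\eta^{-1/4}.\]
For $d\ge3$, take $s=4$. For $d=2$, use $\|U\|_4^4\le\|U\|_6^3\|U\|_2\le C\eta^{-5/4}$.

\medskip\noindent\textbf{Step two: passage to the free model.}
In this step and the next, $\eta=a\eta_*$ with $a>0$ fixed. Then $\sigma=O(1)$, both $R$ and $\sigma_*$ are $O(N^{-c})$, and the dimension is at most $N^C$. By (F3) we may replace $Y_\eta$ by its Gaussian version $Y$, in which $\zeta$ is $N^{-1/2}$ times white noise. This moves the spectrum by $o_\P(1)$.

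The entry $Y_{pp'}$ involves only the Fourier mode $p-p'$ of the noise. Write $Y=Y^{\rm lo}+Y^{\rm hi}$, where $Y^{\rm lo}$ keeps the entries with $|p-p'|\le q_0:=\eta^{1/8}$. Then
\[\sigma(Y^{\rm lo})^2=\max_p\frac{G(p)}{NL^d}\sum_{|p'-p|\le q_0}G(p')\le Cq_0^{d-1}.\]
By (F4), both $\E\|Y^{\rm lo}\|$ and $\|Y^{\rm lo}_{\rm free}\|$ tend to zero.

Different pairs $\pm z$ of modes occupy different entries. Hence
\[\mathsf v(Y^{\rm hi})^2\le\frac C{NL^d}\max_{|z|>q_0}\sum_{p,\,p+z\in\Lambda}G(p)G(p+z).\]
We have $\int\bar G^2\le C\eta^{-3/2}$. The part of this integral outside the shell $\big||p|-k_*\big|\le\eta^{1/4}$ is at most $C\eta^{-3/4}$.

If $p$ and $p+z$ both lie in the shell, then $\big|2p\cdot z+|z|^2\big|\le C\eta^{1/4}$. So $p$ lies in a slab of width $C\eta^{1/8}$. Such a slab meets each sphere of radius close to $k_*$ in a set of area at most $C\eta^{1/16}$. The integral of $\bar G^2$ over these $p$ is therefore at most $C\eta^{-3/2+1/16}$.

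Cauchy--Schwarz now gives $\mathsf v(Y^{\rm hi})^2\le C\eta^{1/32}$. Apply (F4) to $Y^{\rm hi}$ and add back the low modes. We conclude that the Hausdorff distance between the spectra of $Y_\eta$ and $Y_{\rm free}$ is $o_\P(1)$.

\medskip\noindent\textbf{Step three: the free edge.}
The functional in Lehner's formula (F4) is convex in $W$. It is invariant under conjugation by the translations of the torus. Averaging over these translations, we may take $W$ diagonal.

By \eqref{eq:S}, a value at most $\lambda$ is attained if and only if some $b>0$ satisfies
\[bG<\lambda\ \text{ on }\Lambda,\qquad\frac1{NL^d}\sum_p\frac{G(p)}{\lambda-bG(p)}\le b.\]
Indeed, given $W$, let $b$ be the scalar in \eqref{eq:S}; given $b$, let $W=(\lambda-bG)^{-1}$. Substituting $b=\lambda\eta s$ yields
\[\ld_1(Y_{\rm free})^2=\inf_s\frac{I(s)}{N\eta s},\qquad I(s)=\frac1{L^d}\sum_{p\in\Lambda}\frac{t(p)}{(1+\eta s)(1-t(p))+\eta(1-s)}.\]
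The infimum is over those $s>0$ for which all denominators are positive. This forces $s\le1+o(1)$, because some $p$ has $1-t(p)=O(L^{-2})=o(\eta)$.

The lattice spacing is $o(\sqrt\eta)$. So \eqref{eq:t} gives $I(s)\sim A(\eta(1-s))^{-1/2}$, uniformly on $[0,s_0]$ for each $s_0<1$. Since $I$ is increasing, values of $s$ near $1$ do not compete. The minimum of $1/(s\sqrt{1-s})$ is $3\sqrt3/2$. Therefore
\[\ld_1(Y_{\rm free})^2=(1+o(1))\frac{3\sqrt3A}{2N\eta^{3/2}}=a^{-3/2}+o(1).\]

\medskip\noindent\textbf{Step four: conclusion.}
The spectrum of $Y_{\rm free}$ is symmetric. So both $\ld_1(Y_{a\eta_*})$ and $\|Y_{a\eta_*}\|$ converge in probability to $a^{-3/4}$. Together with \eqref{eq:BS} and Lemma \ref{lem:red} for $q=C\log N$, this proves (i).

By (F1), $\E\|Y_{a\eta_*}\|\le C\sqrt{\log N}$. Thus (F2) shows that the norm concentrates around its mean, and $\E\|Y_{a\eta_*}\|\to a^{-3/4}$. Monotonicity in $\eta$ proves (iii).

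For (ii), put $\eta'=\eta/\sqrt a$. Then $\E\|Y_{\eta'}\|\le a^{-3/8}+o(1)$, which stays below $1$. By (F2) and \eqref{eq:par},
\[\P(\|Y_{\eta'}\|>1)\le C\exp(-c_aN\eta^\vartheta).\]
Use \eqref{eq:BS} and Lemma \ref{lem:red}, with $q$ a small multiple of $N(\eta-\eta')$.
\end{proof}

The exponent $\vartheta$ cannot be improved. The next lemma is proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:rare}
Let $\eta\to0$ and $N\eta^\vartheta\to\infty$. A Poisson process of intensity $N$ in a cube of side $\eta^{-1/2}$ satisfies $\P(\ld_1(\cT_\mu)\ge1+\eta)\ge\exp(-CN\eta^\vartheta)$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:loc}}
\noindent\textbf{Localization.}
Take $\sum_i\chi_i^2=1$, where the $\chi_i$ are supported in cubes $Q_i$ of side $L/2$ centered on a grid of spacing $L/4$, and $|\nabla\chi_i|\le C/L$. Then
\[\ip u{\cT_\mu u}_\mu-\sum_i\ip{\chi_iu}{\cT_\mu\chi_iu}_\mu=\frac12\iint\mathsf t(y-y')\sum_i\big(\chi_i(y)-\chi_i(y')\big)^2u(y)u(y')\,d\mu\,d\mu.\]
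Let $\cT_\mu^{Q}$ denote the principal submatrix on the points of $Q$. Whenever all unit cubes have $\mu$-mass at most $C$, it follows that
\begin{equation}\label{eq:IMS}
\ld_1(\cT_\mu)\le\max_i\ld_1(\cT_\mu^{Q_i})+CL^{-2}.
\end{equation}
This holds on $\R^d$, and also on the torus of side $L$, where there are $4^d$ cubes.

\medskip\noindent\textbf{Upper bounds in (a) and (b).}
Take $L=N$. With high probability the mass condition holds and all points lie in $|y|\le n$. So at most $n^C$ cubes matter.

Since $\varrho\le1$, the points in each $Q_i$ can be coupled as a subset of a homogeneous process of intensity $N$ on the torus. Proposition \ref{prop:torus}(ii) and a union bound give
\[\P\big(\ld_1(\cT_\mu)>1+\eta+CN^{-2}\big)\le n^C\exp(-c_aN\eta^\vartheta)+o(1),\qquad a\eta_*\le\eta\le1.\]
In case (b), take $\eta=a\eta_*$ for any $a>1$. In case (a), take $a=2$ and $\eta=C_1\Theta_n/N$ with $C_1$ large. In both cases the right side tends to zero.

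\medskip\noindent\textbf{Lower bound in (b).}
Since $rN^{2/3}\to0$, we can choose
\[N^{1/3}\ll L\ll S\ll N^{-1/3}/r,\qquad L\le N.\]
On $|y|\le S$ the process contains a homogeneous one of intensity $N'=N(1-o(\eta_*))$.

Fix $a<1$ and apply Proposition \ref{prop:torus}(i) and \eqref{eq:IMS} on the torus, at intensity $N'$. By translation invariance, a given cube of side $L/2$ has an eigenvalue above $1+a\eta_*$ with probability at least $4^{-d}/2$. Normalizing by $N$ instead of $N'$ costs only $o(\eta_*)$.

The ball $|y|\le S$ contains a diverging number of such cubes at mutual distance greater than one. They are independent, so with high probability at least $j$ of them succeed. Their union gives a block-diagonal principal submatrix. Hence $\ld_j(\cT_\mu)\ge1+(a-o(1))\eta_*$, which completes (b).

\medskip\noindent\textbf{Lower bound in (a).}
Let $\eta=c_1\Theta_n/N$. Here $r=n^{-1/d+o(1)}$ and $\eta=n^{o(1)}$. The ball $|y|\le r^{-1/2}$ contains at least $n^{1/3}$ cubes of side $\eta^{-1/2}$ at mutual distance greater than one. On this ball, $\varrho\ge1-Cr=1-o(\eta)$.

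For small $c_1$, Lemma \ref{lem:rare} shows that each cube has an eigenvalue above $1+\eta/2$ with probability at least $n^{-1/4}$. We conclude by independence as before.

\medskip\noindent\textbf{Part (c).}
Take $L=N^2$. With high probability no point lies outside $|y|\le L/4$. Set $\varrho=0$ there, and regard the process as one on the torus of side $L$.

An independent Poisson process of intensity $N(1-\varrho)$ completes it to a homogeneous one. This adds an independent centered measure to $\zeta$. Let $Y'$ be the Fourier matrix $Y_r$ formed with the present $\zeta$. Since $r/\eta_*\to\infty$, Jensen's inequality and Proposition \ref{prop:torus}(iii) give $\E\|Y'\|\to0$.

Put $\mathcal Q(w)=\ip w{(r+1-T)w}$. Split $w=w_1+w_2$, where $w_1$ carries the frequencies in $\Lambda$. Then
\[\Big|\int(Tw_1)^2d\zeta\Big|\le\|Y'\|\mathcal Q(w),\qquad\|w_1\|_2^2\le\mathcal Q(w)/r,\qquad\|w_2\|_2^2\le2\mathcal Q(w).\]
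Bound the terms containing $w_2$ by \eqref{eq:crude} with $q=C\log N$, and note that $q/N=o(r)$. We obtain $|\int(Tw)^2d\zeta|\le o_\P(1)\mathcal Q(w)$, uniformly in $w$.

For $v\in\cV$, take $w=\varrho\cT^{-1}v$. By \eqref{eq:form},
\[|\ip v{Zv}_P|\le o_\P(1)\ip v{(r+1-\cT)v}_P.\]
The min--max principle gives $\ld_j(X)=\ld_j(\cT)+o_\P(r)$. Corollary \ref{cor:det} and Lemma \ref{lem:red} finish the proof.\qed

\subsection{Proof of Theorem \ref{thm:law}}
Here $N\ge cr^{-3}$ and $\beta_n\eps_r\asymp(r\fl/N)^{1/2}$. Apply Lemma \ref{lem:red} on $\R^d$, with $V\asymp r^{-d}$ and $q=(d+1)\log(1/r)$. Its error is $o(\beta_n\eps_r)$. It therefore suffices to study
\[\frac{\tau_0-X}{\eps_r}=D-\beta_n\Xi_n,\qquad\Xi_n=\frac{\cT^{1/2}Z\cT^{1/2}}{\beta_n\eps_r}.\]
Let $\Pi_M$ be the orthogonal projection onto $\cV_M$.

\medskip\noindent\textbf{Step one: finite blocks.}
Fix $M$ with $M^2\notin\mathbb Z$. By Proposition \ref{prop:det}, for large $n$ the space $\cV_M$ has an orthonormal basis of functions $v_f$ with $\ell(\ell+d-2)<M^2$. In this basis $D$ converges to $-\Delta_{\Sp}$.

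The entries of $\Xi_n$ are $(1+o(1))(\beta_n\eps_r)^{-1}\int v_fv_{f'}\,d\zeta$. By Lemma \ref{lem:eig}(ii), their covariances converge to those of $\Xi(f,f')$. One point contributes at most $C(Nr)^{-1/2}\to0$. Expanding the characteristic function of the Poisson integrals shows that $\Pi_M\Xi_n\Pi_M$ converges in law to the corresponding block of $\Xi$.

\medskip\noindent\textbf{Step two: a uniform form bound.}
The matrix $\Pi_MZ\Pi_M$ has parameters
\[R=N^{-1}\sup\mathsf p_M,\qquad\sigma^2=N^{-1}\sup_{v\in\cV_M,\ \|v\|_P=1}\int\mathsf p_Mv^2dP.\]
So (F1) and Lemma \ref{lem:eig}(i) give
\begin{equation}\label{eq:blocks}
\E\|\Pi_M\Xi_n\Pi_M\|\le C\sqrt{M\log(2M)}\qquad\text{for all }M\ge1.
\end{equation}
Hence $B_n=\sum_{i\ge0}2^{-3i/4}\|\Pi_{2^i}\Xi_n\Pi_{2^i}\|$ has bounded expectation. Decompose $v$ and $v'$ into the dyadic spectral pieces of $D$. The pieces $i$ and $i'$ are coupled with norm at most $B_n2^{3(i+i')/4}$. Cauchy--Schwarz gives
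\begin{equation}\label{eq:rel}
|\ip v{\Xi_nv'}_P|\le CB_n\|(1+D)^{7/16}v\|_P\,\|(1+D)^{7/16}v'\|_P.
\end{equation}

By Step one and Fatou's lemma, \eqref{eq:blocks} also holds for $\Xi$. Therefore so does \eqref{eq:rel}, with $-\Delta_{\Sp}$ in place of $D$ and an almost surely finite constant. Since $7/16<1/2$, the form $\Xi$ is infinitesimally form-bounded by $-\Delta_{\Sp}$. The form of $\cS_\beta$ is thus closed and bounded below on $H^1(\Sp)\cap\cH$, which embeds compactly in $\cH$. This proves the first assertion.

\medskip\noindent\textbf{Step three: conclusion.}
By \eqref{eq:rel}, as quadratic forms,
\[\pm(\Xi_n-\Pi_M\Xi_n\Pi_M)\le CB_nM^{-1/8}(1+D).\]
On the event $B_n\le b$, Young's inequality also gives $1+D\le2(D-\beta_n\Xi_n)+C_b$, and $|\lambda_j(D-\beta_n\Xi_n)|\le C_{b,j}$. By the min--max principle, replacing $\Xi_n$ by $\Pi_M\Xi_n\Pi_M$ changes the $j$th eigenvalue by at most $C_{b,j}M^{-1/8}$.

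For large $M$, the new eigenvalue belongs to the block on $\cV_M$, since $D>M^2$ on its complement. The same approximation holds for $\cS_\beta$. Let $n\to\infty$ and use Step one, then let $M\to\infty$, and then $b\to\infty$. This proves the joint convergence.

Finally suppose that $\beta_n\to0$. The eigenvalue $0$ of $D$ is simple, and the next eigenvalue tends to $d-1$. With $f_0=|\Sp|^{-1/2}$, the bound \eqref{eq:rel} gives
\[\lambda_1(D-\beta_n\Xi_n)=-\beta_n\ip{v_{f_0}}{\Xi_nv_{f_0}}_P+O_\P(\beta_n^2).\]
Step one gives the Gaussian limit.\qed

\appendix
\section{Technical background}\label{app:A}
Let $Y$ be a centered self-adjoint random matrix of size $\mathsf n$. Put
\[\sigma^2=\|\E Y^2\|,\qquad\sigma_*^2=\sup_{|a|=|b|=1}\E|\ip a{Yb}|^2,\qquad\mathsf v^2=\sup_{\|B\|_{\rm HS}=1}\E|\operatorname{Tr}YB|^2.\]
In (F1)--(F3), $Y$ is a sum of independent centered self-adjoint terms of norm at most $R$.

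A Poisson process of finite total intensity $I$ is the limit, as $m\to\infty$, of $m$ independent points that are each present with probability $I/m$. Inequalities for independent variables therefore apply to compensated Poisson integrals. In that case $R$ bounds the contribution of one point. Below, $d_H$ denotes the Hausdorff distance between spectra.

\begin{enumerate}
\item[(F1)] \emph{Matrix Bernstein inequality} \cite{Tropp}. $\E\|Y\|\le C(\sigma\sqrt{\log2\mathsf n}+R\log2\mathsf n)$.

\item[(F2)] \emph{Talagrand's inequality} \cite{Talagrand}. For $s>0$,
\[\P\big(\big|\|Y\|-\E\|Y\|\big|\ge s\big)\le C\exp\Big(-\frac{cs^2}{\sigma_*^2+R\,\E\|Y\|+Rs}\Big).\]

\item[(F3)] \emph{Universality} \cite{BvH}. Let $Y^G$ be an independent centered Gaussian self-adjoint matrix with the same covariance as $Y$. For $s\ge0$,
\[\P\big(d_H(Y,Y^G)>C(\sigma_*s^{1/2}+R^{1/3}\sigma^{2/3}s^{2/3}+Rs)\big)\le\mathsf ne^{-s}.\]

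\item[(F4)] \emph{Intrinsic freeness.} Let $Y=\sum\gamma_iA_i$, with independent standard Gaussian $\gamma_i$ and self-adjoint $A_i$. Let $Y_{\rm free}=\sum A_i\otimes s_i$, with a free semicircular family $(s_i)$. Then $\E\|Y\|\le C\sigma\sqrt{\log2\mathsf n}$ and $\|Y_{\rm free}\|\le2\sigma$; see \cite{BBvH}. By \cite{BBvH,BCSvH}, for $s\ge0$,
\[\P\big(d_H(Y,Y_{\rm free})>C\sqrt{\sigma\mathsf v}\,((\log\mathsf n)^{3/4}+s)\big)\le e^{-s^2}.\]
Lehner's formula \cite{Lehner} states that $\ld_1(Y_{\rm free})=\inf_{W>0}\ld_1(W^{-1}+\E[YWY])$. The left side denotes the top of the spectrum.

\item[(F5)] \emph{Moments.} Let $\varrho\le1$ and $2\le q\le N$. Let $\phi_1,\phi_2$ be bounded functions supported in sets of bounded diameter. Then
\[\Big\|\int\phi_1\,d\zeta\Big\|_{L^q(\P)}\le C\sqrt{q/N},\qquad\Big\|\iint\phi_2\,d\zeta\,d\zeta\Big\|_{L^q(\P)}\le Cq/N.\]
The first bound is Bernstein's inequality. In the second, the diagonal contributes $O(1/N)$. The rest is a canonical $U$-statistic, which \cite{GLZ} bounds by $CN^{-2}(qN+q^{3/2}N^{1/2}+q^2)$.

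\item[(F6)] \emph{Fourier extension.} For $s\ge2(d+1)/(d-1)$, the Stein--Tomas inequality gives $\|\cE f\|_s\le C\|f\|$ \cite{Stein}. Also $\int_{|y|\le S}|\cE f|^2\le CS\|f\|^2$ \cite{AH}. For $f\in\cH_\ell$,
\[\cE f(s\omega)=(2\pi)^{d/2}i^\ell s^{1-d/2}J_\nu(s)f(\omega).\]
We have $|J_\nu(s)|\le Cs^{-1/2}$ for $s\ge2\nu$. So if $f$ is a sum of harmonics of degree at most $M$, with $M\ge1$, the addition theorem gives
\[|\cE f(y)|^2\le C\min\{1,(M/|y|)^{d-1}\}\|f\|^2.\]
For $d=2$ and a fixed such $f$, the asymptotics of $J_\nu$ give
\[\cE f(s\omega)=s^{-1/2}\cF f(\omega,s-\pi/4)+O(s^{-3/2}).\]
\end{enumerate}

\section{Proofs of the remaining lemmas}\label{app:B}
\begin{proof}[Proof of Lemma \ref{lem:red}]
Put $\delta=\sqrt{q/N}$, which is small, and $m=P+\mu$. Partition space into cubes $Q$ of side between $1/2$ and $1$. Chernoff's bound gives $\P(\mu(Q)>8)\le P(Q)e^{-N}$. So we may assume that $m(Q)\le9$ for all $Q$.

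On this event, $u\mapsto T(um)$ is bounded on $L^2(m)$. Moreover, a kernel $\Gamma$ of bounded range has operator norm at most $C\|\Gamma\|_{L^q(m\otimes m)}$. To see this, bound each block $Q\times Q'$ by its Hilbert--Schmidt norm and use H\"older's inequality.

Consider the kernels
\begin{align*}
\Gamma_1(x,x')&=\int\mathsf t(x-y)\mathsf t(y-x')\,\zeta(dy),\\
\Gamma_2(x,x')&=\iint\mathsf t(x-y)\mathsf t(y-y')\mathsf t(y'-x')\,\zeta(dy)\zeta(dy').
\end{align*}
Adding two points changes $\Gamma_1$ by $O(1/N)$. So (F5) and the Mecke formula give
\[\E\iint|\Gamma_1|^q\,dm\,dm\le V(C\delta)^q,\qquad\E\iint|\Gamma_2|^q\,dP\,dP\le V(C\delta^2)^q.\]
By Markov's inequality, with the stated probability,
\begin{equation}\label{eq:Gam}
\|\Gamma_1\|_{L^2(m)\to L^2(m)}\le C\delta,\qquad\|\Gamma_2\|_{L^2(P)\to L^2(P)}\le C\delta^2.
\end{equation}
The same argument with Lebesgue measure in place of $m$ gives \eqref{eq:crude}. The rest of the proof is deterministic.

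Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto $\cV$. Let $\iota:\cV\to L^2(\mu)$ be evaluation at the sample. Every $v\in\cV$ equals $T(\tilde vP)$ with $\|\tilde v\|_P\le2\|v\|_P$. So for unit vectors $v,v'\in\cV$, \eqref{eq:Gam} gives
\begin{equation}\label{eq:three}
\Big|\int vv'\,d\zeta\Big|\le C\delta,\qquad\|T(v\zeta)\|_m\le C\delta,\qquad\Big|\int vT(v\zeta)\,d\zeta\Big|\le C\delta^2.
\end{equation}
In particular $\iota^*\iota=1+Z=1+O(\delta)$. Expanding in eigenfunctions shows that $\Pi T(u\mu)=\cT\iota^*u$. Hence
\[\cT_\mu=\iota\cT\iota^*+B,\qquad Bu=(1-\Pi)T(u\mu).\]
The nonzero eigenvalues of $\iota\cT\iota^*$ are those of $X$.

For a unit vector $v\in\cV$ we have $(1-\Pi)T(vP)=0$. Thus $B\iota v=(1-\Pi)T(v\zeta)$, which has $L^2(\mu)$ norm at most $C\delta$. This function is orthogonal to $v$ in $L^2(P)$. Therefore \eqref{eq:three} gives
\[\ip{\iota v}{B\iota v}_\mu=\int vT(v\zeta)\,d\zeta-\int v\,\Pi T(v\zeta)\,d\zeta=O(\delta^2).\]

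We next show that $B\le0.6$. Suppose that $Bu=\lambda u$, with $\lambda>0.6$ and $\|u\|_\mu=1$. Extend $u$ to the whole space by $u=\lambda^{-1}(1-\Pi)T(u\mu)$. Then $\Pi u=0$, and $u=T(\phi m)$ for some $\phi$ with $\|\phi\|_m\le C$. By \eqref{eq:Gam}, $\|T(u\zeta)\|_m\le C\delta$. Hence
\[\|\lambda u-T(uP)\|_m\le C\delta.\]
Since $\cT\le1/2$ on $\cV^\perp$, we get $\|u\|_P\le C\delta$. The last display then gives $\|u\|_\mu\le C\delta$, a contradiction.

Let $\mathsf P$ be the orthogonal projection onto the range of $\iota$. The three bounds on $B$ imply
\[\|\mathsf PB\mathsf P\|\le C\delta^2,\qquad B\le C\delta^2\mathsf P+0.7(1-\mathsf P).\]
The min--max principle completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rare}]
We use the two standard extremal examples for the Stein--Tomas inequality. Let $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ equal $1$ near the origin. Let $u$ be the $L^2$-normalization of
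\[\psi(\sqrt\eta\,y)\,\cE1(k_*y)\quad(d\ge3),\qquad\psi(\eta^{1/2}y_1,\eta^{1/4}y_2)\cos(k_*y_1)\quad(d=2).\]
In both cases the second factor is annihilated by $\Delta+k_*^2$. Direct differentiation, with the Bessel asymptotics when $d\ge3$, gives
\[\|(\Delta+k_*^2)u\|_2^2\le C\eta,\qquad\|u\|_4^4\asymp\eta^{2-\vartheta},\qquad\|u\|_\infty^2\le C\sqrt\eta.\]
By \eqref{eq:t}, it follows that $\ip u{(1-T)u}\le C\eta$.

Change the intensity to $N(1+\theta u^2)$, where $\theta\|u\|_4^4=b\eta$ and $b$ is a large constant. Then $\theta\|u\|_\infty^2\to0$. Denote the new law by $\widetilde\P$. Its relative entropy with respect to $\P$ is at most
\[N\theta^2\|u\|_4^4\le Cb^2N\eta^\vartheta.\]

Put $F=u+\theta u^3$ and $U=\ip u{\cT_\mu u}_\mu-(1+\eta)\|u\|_\mu^2$. Since $0\le1-T\le C$ and $\theta^2\|u\|_6^6=o(\eta)$,
\[\ip F{TF}=\|F\|_2^2-\ip F{(1-T)F}\ge1+2b\eta-C\eta.\]
Consequently, for large $b$,
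\[\widetilde\E U=\ip F{TF}+O(1/N)-(1+\eta)(1+b\eta)\ge\eta.\]
The variance formula for Poisson $U$-statistics and Young's inequality give
\[\widetilde{\operatorname{Var}}\,U\le C\|u\|_4^4/N=o(\eta^2).\]
Thus $\widetilde\P(U>0)\ge1/2$. For any event $E$, the quantity $\widetilde\P(E)\log(1/\P(E))$ is at most the relative entropy plus $\log2$. Hence $\P(U>0)\ge\exp(-CN\eta^\vartheta)$. On the event $U>0$ we have $\ld_1(\cT_\mu)>1+\eta$.
\end{proof}

\end{document}
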